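\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother

\begin{document}
\title[Optimal public liquidation rules in DeFi]{Optimal public liquidation rules in DeFi\\ against a strategic trader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A decentralised exchange that takes over distressed positions has to unwind them with a public algorithm and a public inventory.
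We add one strategic trader to the ergodic liquidation model of Cao and \v Si\v ska, which has linear price impact and exogenous Poisson liquidations.
The trader reads the algorithm, while the exchange sees his orders only inside a noisy aggregate.
We optimise over all history-dependent rules to which the exchange can commit.
For every finitely supported prior on the trader's inventory aversion, and any positive probability that he is present, we find the optimal long-term average reward in closed form.
It is always higher than the optimal reward without the trader, although for some parameters every rule that ignores the order flow does worse.
If the trader is known to be present and risk neutral, and optimises exactly, then temporary impact, inventory risk and the trader's profit cost nothing per unit time in the limit.
Their smallest total cost over a horizon $T$ is an explicit multiple of $\log T$, up to a bounded error, and a rule driven by a likelihood ratio attains it.
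\end{abstract}

\keywords{Ergodic control, Optimal execution, Predatory trading, Stackelberg games, Decentralised finance}
\subjclass[2020]{Primary 93E20; Secondary 91A65, 91G80}

\maketitle

\section{Introduction}

When a leveraged account on a decentralised derivatives exchange runs out of margin, somebody has to take its position.
Paying outside liquidators a bonus invites manipulation.
Cao and \v Si\v ska~\cite{cao} therefore study the design in which the exchange takes the position itself and unwinds it over time.
They show that its long-term average reward is maximised by selling a fixed fraction of the inventory per unit time.

In their model nobody reacts to the exchange.
In decentralised finance (DeFi), however, both the disposal rule and the inventory are on chain.
Anyone can compute the exchange's coming orders, sell ahead of them and buy back afterwards.
Since new addresses are free, the exchange cannot tell whose orders these are.
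Gradual disposal thus creates an opportunity for the kind of trader it was meant to keep out.

Public code also has an advantage: it binds the exchange.
The exchange can commit to any reaction to the order flow that it will observe.
We therefore ask:

{\em Which disposal rule should an exchange publish if a strategic trader may be reading it, and how much does publicity cost or earn?}

We answer this for one strategic trader, or one cartel, with linear price impact and liquidations that do not depend on the price.
\begin{enumerate}[i)]
\item We compute what rules that ignore the order flow can earn against a risk-neutral trader. They all lose from his presence when permanent impact is large.
\item We find the ergodic constant over all rules when the trader may be absent and his inventory aversion is one of finitely many values. The exchange gains from his presence for all impact parameters.
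\item For a known risk-neutral trader who optimises exactly, we determine the optimal value up to an error that is bounded in the horizon.
\item In each case we construct rules that achieve the stated value.
\end{enumerate}

\subsection{Existing literature}
The impact model is that of Almgren and Chriss~\cite{almgren}.
Unwinding a random flow without an opponent is studied in~\cite{cao,nutz}.
Trading against a known seller was analysed by Brunnermeier and Pedersen~\cite{brunnermeier} and by Carlin, Lobo and Viswanathan~\cite{carlin}, who also sustain cooperation between traders by punishments in a repeated game.
Admati and Pfleiderer~\cite{admati} studied the preannouncement of trades.
Sch\"oneborn and Schied~\cite{schoneborn} showed that informed competitors may prey on a seller or supply liquidity, depending on the balance of permanent and temporary impact.
Barone and Lillo~\cite{barone} give evidence from Hyperliquid that visible execution can be cheaper than hidden execution.

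The closest execution game that we know is that of Cont, Micheli and Neuman~\cite{cont}.
They solve a Stackelberg game between a liquidating investor and a fast trader, in which the investor commits to a deterministic schedule.
Our leader may use the whole history of a noisy signal of the follower's orders.
Hern\'andez, Hern\'andez-Santib\'a\~nez, Hubert and Possama\"i~\cite{hernandez} reformulate closed-loop Stackelberg games of this kind as stochastic target problems.
We are not aware of an earlier determination of the value of a liquidation game over this class of rules.

Several of our tools come from contract theory.
Enforcing a plan by a statistical test over a long horizon is due to Radner~\cite{radner}; see also~\cite{chassang}.
Virtual types and ironing are due to Myerson~\cite{myerson} and Baron and Myerson~\cite{baron}.
We use the follower's continuation value as a state in the manner of Sannikov~\cite{sannikov}.
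Sugaya and Wolitzky~\cite{sugaya} study the power order at which repeated agency relationships approach efficiency.
Our exchange has no direct way to pay the trader or to receive a message from him, so both must go through the market.
Moreover, we identify the exact coefficient of a logarithmic loss.

\subsection{Ergodic formulation of the public liquidation problem}
As in~\cite{cao}, long and short positions arrive at the jumps of independent Poisson processes $N^\pm$ of intensity $\lambda>0$.
Their sizes $(\zeta^+_i)$ and $(\zeta_i^-)$ are independent nonnegative i.i.d.\ sequences with common mean $\eta>0$ and finite second moments.
The net inflow and its variance per unit time are
\[
Z_t=\sum_{i\le N^+_t}\zeta^+_i-\sum_{i\le N^-_t}\zeta^-_i\,,\qquad v=\lambda\E\big[(\zeta_1^+)^2+(\zeta_1^-)^2\big]\,.
\]

The exchange sells at rate $\nu_t$ and the trader sells at rate $u_t$, both real valued.
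The exchange observes only the cumulative net sales of everybody else,
\[
\dd Y_t=u_t\dd t+s\dd B_t\,,
\]
where $s>0$ and the Brownian motion $B$ represents non-strategic orders.
All orders have permanent impact $b>0$ and temporary impact $k>0$.
The mid-price $S$, the exchange's inventory and cash $(Q,X)$, and the trader's inventory and cash $(x,\tilde X)$ follow
\begin{align*}
\dd S_t&=-b(\nu_t\dd t+\dd Y_t)+\sigma\dd W_t\,,\qquad \dd Q_t=-\nu_t\dd t+\dd Z_t\,,\qquad \dd x_t=-u_t\dd t\,,\\
\dd X_t&=\nu_t\big(S_t\dd t-k(\nu_t\dd t+\dd Y_t)\big)+rS_0\big(\zeta^+_{N_t^+}\dd N_t^++\zeta^-_{N_t^-}\dd N_t^-\big)\,,\\
\dd\tilde X_t&=u_t\big(S_t\dd t-k(\nu_t\dd t+\dd Y_t)\big)\,.
\end{align*}
Here $W$ is another Brownian motion, $r$ is the inverse leverage, and all inventories and cash balances start from zero.
The collateral term is the simplified one of~\cite{cao}.
Note that the exchange's own fills reveal nothing about $u$ beyond $Y$.

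At the horizon $T$, positions are valued at what a slow sale would raise, the exchange selling first.
With inventory aversions $\phi>0$ and $\psi\ge0$, the rewards of the exchange and the trader are
\begin{align}
J_T(\nu,u)&=\E^u\Big[X_T+Q_T\big(S_T-\tfrac b2Q_T\big)-\phi\int_0^TQ_t^2\dd t\Big]\,,\label{eq:J}\\
\Pi_\psi(\nu,u)&=\E^u\Big[\tilde X_T+x_T\big(S_T-bQ_T-\tfrac b2x_T\big)-\psi\int_0^Tx_t^2\dd t\Big]\,.\label{eq:Pi}
\end{align}
The exchange publishes $\nu$ as a function of the observed history, and the trader then chooses $u$.
We call $\psi$ the trader's type.

Two benchmarks will appear throughout:
\begin{equation}\label{eq:bench}
\bar\gamma=2r\lambda\eta S_0-\tfrac12bv\,,\qquad \gamma_0=\bar\gamma-v\sqrt{k\phi}\,.
\end{equation}
The first is the collateral income net of permanent impact.
The second is the ergodic constant without a trader.
For deterministic sizes $v=2\lambda\eta^2$, and $\gamma_0$ is the formula of~\cite{cao}; for random sizes the second moment replaces $\eta^2$ there.

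\subsection{Our contribution}
Theorem~\ref{thm:ergodic} gives the ergodic constant of the game for every finitely supported prior.
It has the same form as $\gamma_0$, with $\phi$ replaced by $\phi\hat\psi/(\phi+\hat\psi)$ and averaged over a virtual type $\hat\psi$.
The dependence of the sign of the trader's effect on the impact parameters, familiar from~\cite{schoneborn}, is present here only when the rule ignores the order flow.
A rule that reads the flow can hire the trader as a liquidator without identifying him.

Theorem~\ref{thm:log} shows that against a known risk-neutral trader who optimises exactly, the optimal reward is
\[
\bar\gamma\,T-2ks^2\Big(1+\frac{k\phi}{k\phi+b^2}\Big)\log T+O(1)\,.
\]
The upper bound holds for all admissible rules, including nonlinear and path-dependent ones.
Apart from a final settlement, the rule that attains it still sells a fraction of the inventory per unit time.
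That fraction is now an affine function of a likelihood ratio computed from the order flow.

\section{Results}
We use the weak formulation.
Let $(\Omega,\mathcal F,\Pb)$ carry the liquidation events and two standard Brownian motions $W$ and $Y/s$, all independent.
Let $\mathbb F$ be the usual augmentation of their filtration, and fix $T$.

A \emph{strategy} is an $\mathbb F$-progressive process $u$ with $\int_0^Tu_t^2\dd t<\infty$ a.s.\ that satisfies two conditions.
First, the stochastic exponential of $s^{-2}\int u\dd Y$ is a martingale on $[0,T]$; it defines a measure $\Pb^u$.
Second, $\E^u\int_0^Tu_t^2\dd t<\infty$.
Under $\Pb^u$ the process $B=(Y-\int u\dd t)/s$ is a Brownian motion, while $Z$ and $W$ remain $\mathbb F$-L\'evy processes with unchanged laws.

A \emph{rule} is an $\mathbb F$-progressive process $\nu$ with $\E^u\int_0^T\nu_t^2\dd t<\infty$ for every strategy $u$.
A strategy $u$ is an \emph{$\varepsilon$-response} of type $\psi$ if $\Pi_\psi(\nu,u)\ge\Pi_\psi(\nu,u')-\varepsilon$ for all strategies $u'$.
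A \emph{best response} is a $0$-response.
An absent trader corresponds to $u=0$.

We call $\nu=bQ/k$ the \emph{neutral rule}.
By~\eqref{eq:Pired} below, no strategy earns a positive reward against it.

\subsection{Rules that ignore the order flow}
A rule is \emph{blind} if it is progressive for the filtration of the liquidation events alone.
Every feedback function of time and inventory is of this kind.

\begin{prop}\label{prop:blind}
A trader of type $\psi=0$ has a unique best response to each blind rule.
Against this response, the supremum of $J_T/T$ over blind rules converges to
\[
\bar\gamma-v\sqrt{k\phi/2+b^2/4}\,,
\]
which is below $\gamma_0$ if and only if $b^2>2k\phi$.
The rule $\nu=\sqrt{\phi/k}\,Q$ of~\cite{cao} has long-term average reward $\bar\gamma-\frac v4\big(3\sqrt{k\phi}+b^2/\sqrt{k\phi}\big)$.
\end{prop}

The last expression tends to $-\infty$ as $\phi\to0$, so a patient exchange is especially exposed.
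The proof is in Section~\ref{sec:reduction}.

\subsection{The ergodic constant}
Let the trader have type $\psi_i$ with probability $\pi_i>0$, where $m\ge1$ and $0\le\psi_1<\dots<\psi_m$.
Let him be absent with probability $\pi_0=1-\sum_{i=1}^m\pi_i\ge0$.
Put $P_0=0$ and $P_i=\pi_1+\dots+\pi_i$.
Let $\Gamma$ be the greatest convex minorant on $[0,P_m]$ of the points $(0,0)$ and $(P_i,\psi_iP_i)$, $i=1,\dots,m$.
The \emph{virtual type} $\hat\psi_i\ge0$ is the slope of $\Gamma$ on $[P_{i-1},P_i]$.
If $m=1$, then $\hat\psi_1=\psi_1$.
Define
\begin{equation}\label{eq:gamma}
\chi(j)=\frac{\phi j}{\phi+j}\,,\qquad
\gamma^*=\bar\gamma-v\Big(\pi_0\sqrt{k\phi}+\sum_{i=1}^m\pi_i\sqrt{k\chi(\hat\psi_i)}\Big)\,.
\end{equation}

\begin{theorem}\label{thm:ergodic}
The ergodic constant of the game is $\gamma^*$, in the following sense. Put $u_0=0$.
\begin{enumerate}[i)]
\item There is a constant $C$ such that, for all $T>0$ and $\varepsilon\ge0$, every rule $\nu$ and all $\varepsilon$-responses $u_i$ of the types $\psi_i$,
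\[
\sum_{i=0}^m\pi_iJ_T(\nu,u_i)\le\gamma^*T+C(1+\varepsilon)\,.
\]
\item For each $\alpha>0$ there are rules $(\nu^T)_{T\ge1}$, against which $\varepsilon$-responses exist for all $\varepsilon>0$, with the following property.
If $\varepsilon_T=o(T)$ and $u_i^T$ are any $\varepsilon_T$-responses of the types $\psi_i$, with $u^T_0=0$, then
\[
\liminf_{T\to\infty}\frac1T\sum_{i=0}^m\pi_iJ_T(\nu^T,u_i^T)\ge\gamma^*-\alpha\,.
\]
\end{enumerate}
In particular $\gamma^*>\gamma_0$, and $\gamma^*$ does not depend on the noise level $s$.
\end{theorem}

The rules in ii) have three parts.
The flow during the first unit of time selects one of finitely many linear trading plans, the default being the rule of~\cite{cao}.
The exchange follows this plan while it monitors two stochastic integrals of the flow.
If either becomes too large, it switches to the neutral rule for good.
The same construction works without a prior.

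\begin{corollary}\label{cor:robust}
For all $\Psi\ge0$ and $\alpha>0$ there is one family of rules $(\nu^T)_{T\ge1}$ such that $J_T(\nu^T,0)/T\to\gamma_0$ and
\[
\liminf_{T\to\infty}\frac1TJ_T(\nu^T,u^T)\ge\bar\gamma-v\sqrt{k\chi(\Psi)}-\alpha
\]
for every $\psi\in[0,\Psi]$ and all $o(T)$-responses $u^T$ of type $\psi$.
No family has long-term average reward above $\gamma_0$ without a trader, or above $\bar\gamma-v\sqrt{k\chi(\Psi)}$ against $o(T)$-responses of type $\Psi$.
\end{corollary}

Both results are proved in Sections~\ref{sec:plans} and~\ref{sec:ergodic}.

\subsection{The logarithmic law and an optimal rule}
Suppose now that the trader is known to be present and that $\psi=0$, so $\gamma^*=\bar\gamma$.
Put
\[
\kappa=2ks^2\,,\qquad c=\frac{k\phi}{k\phi+b^2}\,,\qquad h=b+\frac{k\phi}b\,,
\]
and consider the feedback
\begin{equation}\label{eq:rule}
\nu_t=\frac{b+2h\omega_t}k\,Q_t\,,\qquad
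\dd\omega_t=-\frac{2h}\kappa\,\omega_tQ_t\Big(\dd Y_t+\frac{2h}k\omega_tQ_t\dd t\Big)\,,\qquad\omega_0=1\,.
\end{equation}
The rule $\nu^*$ follows~\eqref{eq:rule} until time $T-2$, unless $\omega$ first leaves an interval $(1/T,\Lambda)$, in which case it becomes neutral.
In the last two units of time it pays the trader what he is owed, by trades that he can profit from.
The level $\Lambda$ and this settlement are specified in Section~\ref{sec:construction}.

\begin{theorem}\label{thm:log}
Let $\psi=0$. There is a constant $C$ such that the following hold for all $T\ge4$.
\begin{enumerate}[i)]
\item For every rule $\nu$ and every best response $u$,
\[
J_T(\nu,u)\le\bar\gamma T-(1+c)\kappa\log T+C\,.
\]
\item The rule $\nu^*$ has a unique best response $u^*$, and
\[
J_T(\nu^*,u^*)\ge\bar\gamma T-(1+c)\kappa\log T-C\,.
\]
\end{enumerate}
Moreover, along any family of rules and best responses that comes within $O(1)$ of the bound in i), the trader's reward is $\kappa\log T+O(1)$.
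\end{theorem}

The proof is in Sections~\ref{sec:construction} and~\ref{sec:converse}.
While~\eqref{eq:rule} is in force, the best response satisfies $\nu+u^*=-\phi Q/b$.
The trader therefore absorbs slightly more than the exchange disposes of.
The process $\omega$ is the likelihood ratio of this behaviour against trading at the break-even rate $bQ/k-\nu$.
The exchange speeds up as the evidence that it has a counterparty accumulates.

\subsection{Numerical illustration}
The table shows the long-term loss relative to $\bar\gamma$ against a risk-neutral trader.
The unit is $v\sqrt{k\phi}$, the loss without a trader.
The entries are evaluated from the formulae above with $k=10^{-3}$ and $\phi=10^{-4}$, as in~\cite{cao}.
The first column also uses their value of $b$.
\begin{center}
\begin{tabular}{lcc}
 & $b=10^{-5}$ & $b=10^{-3}$\\ \hline
Rule of~\cite{cao} & $0.75$ & $3.25$\\
Best blind rule & $0.71$ & $1.73$\\
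Best rule & $0$ & $0$
\end{tabular}
\end{center}
If instead $\psi$ equals $0$ or $\phi$ with equal probability, then $\hat\psi_2=2\phi$ and the optimal loss is $0.41$ for every $b$.
It would be $0.35$ if the exchange could observe the type.

\section{Parameter calibration}
The constants $\lambda$, $\eta$, $k$ and $b$ are those of~\cite{cao}, where estimators are discussed.
The rate $v$ is the long-run sum of squared liquidation sizes per unit time.
The constant $s^2$ is the quadratic variation of $Y$ per unit time.
Within the model the trader cannot distort it, since his cumulative orders have finite variation.
The rules of Theorem~\ref{thm:ergodic} do not use $s$ at all.
The prior on $\psi$ is a modelling input, and Corollary~\ref{cor:robust} replaces it by an upper bound.

\section{Conclusion}
Against one strategic trader, an exchange that can commit to public code benefits from being watched, provided that its code reacts to the order flow.
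We have computed the size of this benefit for every finitely supported prior.
For a known risk-neutral trader we have also found the remaining loss up to a constant.

The two theorems ask different things of the trader.
Theorem~\ref{thm:ergodic} tolerates optimisation errors of order $o(T)$, and its plans have coefficients that do not depend on $T$.
Theorem~\ref{thm:log} assumes exact optimisation, and its rule uses speeds that grow with $T$ and repays the trader only at the end.
It should be read as the limit of what commitment can achieve.
We have not treated competing traders, nonlinear impact, or traders who cause liquidations by moving the price.

\section{Proofs}
The letter $C$ denotes positive constants that may change from line to line.
They do not depend on $T$ or on the strategy under consideration.

\subsection{Dimension reduction and proof of Proposition~\ref{prop:blind}}\label{sec:reduction}
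Put
\begin{equation}\label{eq:notation}
n=\nu+u\,,\qquad w=bQ-k\nu\,,\qquad\delta=w-ku=bQ-kn\,.
\end{equation}
Under $\Pb^u$, It\^o's formula shows that $X+SQ-\frac b2Q^2$ has drift
\[
2r\lambda\eta S_0-k\nu n-bQn+bQ\nu-\tfrac12bv=\bar\gamma-kn^2-u\delta\,,
\]
and that $\tilde X+x(S-bQ-\frac b2x)$ has drift $-kun-bxn+buQ+bx\nu+bxu=u\delta$.
The remaining terms are martingales, because $\nu,u,Q,x,S$ are square integrable and the sizes have finite second moments.
Hence
\begin{align}
L_T(\nu,u):=\bar\gamma T-J_T(\nu,u)&=\E^u\int_0^T\big(kn^2+\phi Q^2+u\delta\big)\dd t\,,\label{eq:L}\\
\Pi_\psi(\nu,u)&=\E^u\int_0^T\big(wu-ku^2-\psi x^2\big)\dd t\,.\label{eq:Pired}
\end{align}
Note that $wu-ku^2=u\delta$.

A rule can be specified through $w$.
Indeed, $w$ determines $Q$ by
\begin{equation}\label{eq:Qw}
\dd Q_t=k^{-1}(w_t-bQ_t)\dd t+\dd Z_t\,,
\end{equation}
and then $\nu=(bQ-w)/k$ is square integrable if and only if $w$ is.
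The neutral rule is $w=0$.

The next lemma is the linear-quadratic computation of~\cite{cao}.

\begin{lemma}\label{lem:LQ}
Let $k'>0$, $\phi'\ge0$ and $\dd I=-n\dd t+\dd Z$ with $I_0=0$, where $n$ is any progressive process that is square integrable under $\Pb^u$. Then
\[
\E^u\int_0^T(k'n^2+\phi'I^2)\dd t\ge v\sqrt{k'\phi'}\,T-vk'\log2\,.
\]
\end{lemma}

\begin{proof}
The function $y(t)=\sqrt{k'\phi'}\tanh\big(\sqrt{\phi'/k'}\,(T-t)\big)$ solves $y'=y^2/k'-\phi'$ with $y(T)=0$.
By It\^o's formula for $yI^2$, the left-hand side equals $k'\E^u\int_0^T(n-yI/k')^2\dd t+v\int_0^Ty\dd t$.
The last term is $vk'\log\cosh(\sqrt{\phi'/k'}\,T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
By~\eqref{eq:Pired},
\[
\Pi_0(\nu,u)=\E^u\int_0^T\frac{w^2}{4k}\dd t-k\,\E^u\int_0^T\Big(u-\frac w{2k}\Big)^2\dd t\,.
\]
For a blind rule the first term does not depend on $u$.
The process $w/(2k)$ is a strategy, since it is deterministic given the liquidation events.
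It is therefore the unique best response.
With this $u$, the integrand in~\eqref{eq:L} is $\frac k2\nu^2+(\phi+\frac{b^2}{2k})Q^2$, and Lemma~\ref{lem:LQ} bounds the loss from below.

For $\nu=\rho Q$ with $\rho>0$ we have $\E Q_t^2\to v/(2\rho)$, so
\[
\frac{L_T}T\to\frac v2\Big(\frac{k\rho}2+\frac{\phi+b^2/(2k)}\rho\Big)\,.
\]
The choice $\rho^2=2\phi/k+b^2/k^2$ attains the lower bound, and $\rho^2=\phi/k$ gives the last claim.
\end{proof}

\subsection{Linear plans and their enforcement}\label{sec:plans}
A \emph{plan} is a quadruple $(\rho,\mu,\beta,\theta)$ with $\rho,\mu>0$ and $\beta,\theta\in\mathbb R$.
Let $G=H=0$ on $[0,1]$ and, after time $1$,
\[
\dd G=-\rho G\dd t+\dd Z\,,\qquad\dd H=-\mu H\dd t+\dd Z\,.
\]
The plan prescribes
\begin{equation}\label{eq:plan}
\begin{aligned}
x&=\beta(G-H)\,,& Q&=(1-\theta/\mu)G+(\theta/\mu)H-x\,,\\
u&=\beta(\rho G-\mu H)\,,\qquad& n&=\rho(1-\theta/\mu)G+\theta H\,,
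\end{aligned}
\end{equation}
with $\nu,w,\delta$ given by~\eqref{eq:notation}.
These processes satisfy $\dd x=-u\dd t$ and $\dd Q=-\nu\dd t+\dd Z$ after time $1$.
We also attach to the plan the process $p=\beta(G/\rho-H/\mu)$, for which
\begin{equation}\label{eq:p}
\dd p=-x\dd t+\beta(1/\rho-1/\mu)\dd Z\qquad\text{after time }1\,.
\end{equation}

The stationary means of $G^2$, $GH$ and $H^2$ are $v/(2\rho)$, $v/(\rho+\mu)$ and $v/(2\mu)$.
Let $\mathsf a$, $\mathsf g$ and $\mathsf c$ be the stationary means of $x^2$, $u\delta$ and $kn^2+\phi Q^2$.
The \emph{null plan} $(\sqrt{\phi/k},1,0,0)$ has $u=0$, $\mathsf a=\mathsf g=0$ and $\mathsf c=v\sqrt{k\phi}$.

The next lemma says that a plan can share the inventory efficiently and also pay the trader any prescribed amount.

\begin{lemma}\label{lem:plans}
For $j>0$ put $\beta=\phi/(\phi+j)$, $\rho=\sqrt{\chi(j)/k}$ and $a(j)=\beta^2v/(2\rho)$.
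The function $a$ is positive and strictly decreasing.
For every $g\in\mathbb R$ there are plans whose triples $(\mathsf a,\mathsf g,\mathsf c)$ converge to $\big(a(j),\,g,\,v\sqrt{k\chi(j)}-ja(j)\big)$.
\end{lemma}

\begin{proof}
The first claim holds because $\beta$ decreases and $\rho$ increases in $j$.
Fix $\theta$ and let $\mu\to\infty$.
The mean of $H^2$ vanishes in the limit, so $\mathsf a\to a(j)$ and $\mathsf c\to(k\rho^2+\phi(1-\beta)^2)v/(2\rho)$.
This is the stated limit, since $k\rho^2=\chi(j)=\phi(1-\beta)^2+j\beta^2$.

The means of $uG$ and $uH$ both tend to $-\beta v/2$.
The coefficients of $G$ and $H$ in $\delta$ tend to $b(1-\beta)-k\rho$ and $b\beta-k\theta$.
Thus $\mathsf g\to\frac12\beta v(k\rho+k\theta-b)$, and we choose $\theta$ so that this equals $g$.
\end{proof}

Fix $\Psi\ge0$ and plans numbered $0,\dots,d$, where plan $0$ is the null plan.
A superscript indicates the plan to which a process belongs.
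For $T\ge1$ we define a rule $\nu^T$ as follows.
Let $\iota$ be the integer nearest to $T^{-1/4}(2Y_{1/2}-Y_1)$ if that integer lies in $\{1,\dots,d\}$, and let $\iota=0$ otherwise.
All plan processes vanish on $[0,1]$, so those with superscript $\iota$ are adapted.
Put
\[
M^\psi=\int_0^\cdot\big(w^\iota-2ku^\iota+2\psi p^\iota\big)\big(\dd Y-u^\iota\dd t\big)\,,\qquad
\tau=T\wedge\inf\big\{t:M_t^0\vee M_t^\Psi\ge T^{2/3}\big\}\,.
\]
The rule $\nu^T$ is given by $w=w^\iota\one_{[0,\tau]}$.
Since $M^\psi$ is continuous in time and affine in $\psi$,
\begin{equation}\label{eq:test}
M_\tau^\psi\le T^{2/3}\qquad\text{for all }\psi\in[0,\Psi]\,.
\end{equation}

\begin{prop}\label{prop:enforce}
The process $\nu^T$ is a rule, $\Pi_\psi(\nu^T,\cdot)$ is bounded above, and $L_T(\nu^T,0)/T\to v\sqrt{k\phi}$.
Let $\psi\in[0,\Psi]$, and suppose that $l\mapsto\mathsf g_l-\psi\mathsf a_l$ has a unique maximiser $i$ on $\{0,\dots,d\}$, with $i\neq0$.
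Then $L_T(\nu^T,u^T)/T\to\mathsf c_i+\mathsf g_i$ for all $o(T)$-responses $u^T$ of type $\psi$.
\end{prop}

\begin{proof}
\emph{Step 1: averaging.}
Let $\Xi_t$ be the sum of $G_t^2+H_t^2$ over the plans.
Its law is the same under every $\Pb^u$.
As $w^2\le C\Xi$ and $wu-ku^2\le w^2/(4k)$, the first two claims follow.

Extend $Z$ to negative times.
Then $\sqrt{\Xi_t}$ is at most a constant times $\int_{-\infty}^te^{-\rho_0(t-t')}|\mathrm dZ_{t'}|$ for some $\rho_0>0$.
This process is stationary, and its supremum over a unit interval is square integrable.
Therefore $(\Xi_t)_{t\ge0}$ is uniformly integrable and $\E\sup_{t\le T}\Xi_t=o(T)$.

Let $f$ be a quadratic form in $(G,H)$ with stationary mean $\bar f$.
Checking the cases $G^2$, $GH$ and $H^2$, we find a quadratic form $\tilde f$ such that $\tilde f_t+\int_1^t(f-\bar f)\dd t'$ is a martingale for $t\ge1$.
Now $\iota$ is $\mathcal F_1$-measurable and $\tau\ge1$.
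Given one form $f^l$ for each plan, optional stopping yields
\begin{equation}\label{eq:avg}
\E^u\int_0^\tau f^\iota\dd t=\E^u\big[\bar f^\iota\tau\big]+o(T)\qquad\text{uniformly in }u\,.
\end{equation}

\emph{Step 2: a bound for every strategy.}
Let $u$ be a strategy, $e=u-u^\iota$ and $D=\int_0^\cdot e\dd t=x^\iota-x$.
Up to time $\tau$ the integrand in~\eqref{eq:Pired} equals
\[
\big(u^\iota\delta^\iota-\psi(x^\iota)^2\big)+(w^\iota-2ku^\iota)e+2\psi x^\iota D-ke^2-\psi D^2\,.
\]
After $\tau$ it is at most $-ku^2$.
By~\eqref{eq:p} and integration by parts,
\[
\E^u\int_0^\tau x^\iota D\dd t=\E^u\int_0^\tau p^\iota e\dd t-\E^u[p^\iota_\tau D_\tau]\,.
\]
The two terms that are linear in $(e,D)$ thus contribute $\E^u[M_\tau^\psi-2\psi p_\tau^\iota D_\tau]$.
Since $D_\tau^2=2\int_0^\tau De\dd t$, we have $\sqrt{k\psi}\,D_\tau^2\le\int_0^\tau(ke^2+\psi D^2)\dd t$, and hence
\[
2\psi|p_\tau^\iota D_\tau|\le\frac12\int_0^\tau(ke^2+\psi D^2)\dd t+C\,\Xi_\tau\,.
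\]
With~\eqref{eq:test} and~\eqref{eq:avg} we obtain, uniformly in $u$,
\begin{equation}\label{eq:deviation}
\Pi_\psi(\nu^T,u)\le\E^u\Big[(\mathsf g_\iota-\psi\mathsf a_\iota)\tau-\frac k2\int_0^\tau e^2\dd t-k\int_\tau^Tu^2\dd t\Big]+o(T)\,.
\end{equation}

\emph{Step 3: following the plan.}
Consider $u=iT^{1/4}(\one_{[0,1/2]}-\one_{(1/2,1]})+u^i$.
This is a strategy, as it depends only on $Z$.
It costs $O(\sqrt T)$ on $[0,1]$, and $x=x^i$ afterwards.
The variable $2Y_{1/2}-Y_1$ is normal with mean $iT^{1/4}$ and variance $s^2$, so $\Pb^u(\iota\ne i)\to0$.
On $\{\iota=i\}$ the processes $M^0$ and $M^\Psi$ agree with martingales whose second moments are $O(T)$.
Doob's inequality gives $\Pb^u(\tau<T)\to0$.
By uniform integrability $\E^u\int_0^T(w-w^i)^2\dd t=o(T)$.
This strategy therefore earns $(\mathsf g_i-\psi\mathsf a_i)T+o(T)$.

\emph{Step 4: approximate responses.}
Let $u=u^T$ be an $o(T)$-response.
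The maximum $\mathsf g_i-\psi\mathsf a_i$ is strict, and it is positive because plan $0$ gives zero.
Hence
\[
(\mathsf g_i-\psi\mathsf a_i)T-(\mathsf g_\iota-\psi\mathsf a_\iota)\tau\ge C^{-1}\big(T\one_{\{\iota\ne i\}}+T-\tau\big)\,.
\]
Compare~\eqref{eq:deviation} with Step 3.
It follows that the set $\{\iota\ne i\}\cup\{t>\tau\}$ has $\mathrm dt\otimes\Pb^u$-measure $o(T)$, and that $\E^u[\int_0^\tau e^2\dd t+\int_\tau^Tu^2\dd t]=o(T)$.
By uniform integrability the integral of $\Xi$ over that set is also $o(T)$. Therefore
\begin{equation}\label{eq:close}
\E^u\int_0^T\big((w-w^i)^2+(u-u^i)^2\big)\dd t=o(T)\,.
\end{equation}
After time $1$, both $Q$ and $Q^i$ solve~\eqref{eq:Qw}, with inputs $w$ and $w^i$.
As $b>0$, Young's convolution inequality gives $\E^u\int_0^T(Q-Q^i)^2\dd t=o(T)$.
The integrand in~\eqref{eq:L} is a quadratic form in $(Q,w,u)$, so the Cauchy--Schwarz inequality gives $L_T/T\to\mathsf c_i+\mathsf g_i$.

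Finally, for $u=0$ the argument of Step 3 gives~\eqref{eq:close} with $i=0$, and the same conclusion follows.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:ergodic} and Corollary~\ref{cor:robust}}\label{sec:ergodic}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
i) For $1\le i\le m$, let $A_i$ and $R_i$ be the expectations of $\int_0^Tx^2\dd t$ and $\int_0^Tu\delta\dd t$ under the strategy $u_i$.
Put $A_{m+1}=R_{m+1}=0$, the values for the zero strategy.
Any type can use the strategy of another, so
\[
R_i-\psi_iA_i\ge R_l-\psi_iA_l-\varepsilon\qquad(1\le i\le m,\ 1\le l\le m+1)\,.
\]
Adding the two inequalities for adjacent types gives $A_i-A_{i+1}\ge-C\varepsilon$, and this is trivial for $i=m$.
Taking $l=i+1$ and summing gives $R_i\ge\sum_{l=i}^m\psi_l(A_l-A_{l+1})-m\varepsilon$.
Since $\psi_lP_l\ge\Gamma(P_l)$,
\begin{align*}
\sum_{i=1}^m\pi_iR_i&\ge\sum_{l=1}^m\psi_lP_l(A_l-A_{l+1})-C\varepsilon\\
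&\ge\sum_{l=1}^m\Gamma(P_l)(A_l-A_{l+1})-C\varepsilon=\sum_{i=1}^m\pi_i\hat\psi_iA_i-C\varepsilon\,.
\end{align*}
By~\eqref{eq:L}, it follows that
\[
\sum_{i=1}^m\pi_iL_T(\nu,u_i)\ge\sum_{i=1}^m\pi_i\,\E^{u_i}\!\int_0^T\big(kn^2+\phi Q^2+\hat\psi_ix^2\big)\dd t-C\varepsilon\,.
\]
The joint inventory $I=Q+x$ satisfies $\dd I=-n\dd t+\dd Z$, and $\phi Q^2+jx^2\ge\chi(j)I^2$ for $j\ge0$.
By Lemma~\ref{lem:LQ}, the $i$th expectation is at least $v\sqrt{k\chi(\hat\psi_i)}\,T-C$.
The same lemma gives $L_T(\nu,0)\ge v\sqrt{k\phi}\,T-C$.
This proves i).

ii) Take $\alpha'>0$ smaller than all gaps $\psi_{i+1}-\psi_i$, and put
\[
j_i=\hat\psi_i+\alpha'\,,\qquad a_i=a(j_i)\,,\qquad a_{m+1}=0\,,\qquad g_i=\sum_{l=i}^m(\psi_l+\alpha')(a_l-a_{l+1})\,.
\]
Then $a_1\ge\dots\ge a_m>0$, and types with the same $j_i$ have the same pair $(a_i,g_i)$.
We have
\[
g_{i'}-\psi_ia_{i'}=\sum_{l=i'}^m(\psi_l+\alpha'-\psi_i)(a_l-a_{l+1})\,.
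\]
The first factor is positive for $l\ge i$ and negative for $l<i$.
So type $\psi_i$ strictly prefers $(a_i,g_i)$ to every different pair, and to $(0,0)$.

For each distinct pair take a plan from Lemma~\ref{lem:plans} with $(j,g)=(j_i,g_i)$.
Choose it so close to the limit that these strict preferences persist.
Apply Proposition~\ref{prop:enforce} with $\Psi=\psi_m$.
The expected loss per unit time then converges to a number as close as we wish to
\[
\pi_0v\sqrt{k\phi}+\sum_{i=1}^m\pi_i\big(v\sqrt{k\chi(j_i)}-j_ia_i+g_i\big)\,.
\]
If $a_l\ne a_{l+1}$, then $P_l$ is a kink or the right endpoint of $\Gamma$, so $\Gamma(P_l)=\psi_lP_l$. Hence
\[
\sum_{i=1}^m\pi_ig_i=\sum_{l=1}^m\big(\Gamma(P_l)+\alpha'P_l\big)(a_l-a_{l+1})=\sum_{i=1}^m\pi_ij_ia_i\,.
\]
The last two terms in the loss therefore cancel, and ii) follows on taking $\alpha'$ small.
Finally, $\gamma^*>\gamma_0$ because $\chi<\phi$.
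\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Use the null plan and one plan from Lemma~\ref{lem:plans} with $j=\Psi+\alpha'$ and $g=ja(j)$.
Close to the limit we have $\mathsf g-\psi\mathsf a>0$ for all $\psi\in[0,\Psi]$, while $\mathsf c+\mathsf g$ is close to $v\sqrt{k\chi(\Psi+\alpha')}$.
Proposition~\ref{prop:enforce} gives the guarantees.
Their optimality follows from Lemma~\ref{lem:LQ} and from Theorem~\ref{thm:ergodic}~i) with $m=1$, $\pi_1=1$ and $\psi_1=\Psi$.
\end{proof}

\subsection{Construction of the rule and proof of Theorem~\ref{thm:log}~ii)}\label{sec:construction}
We define $w$ together with a recommended strategy $u^*$ and an account $U$ of what is owed to the trader.
In this section $\delta=w-ku^*$ and $\xi=2ku^*-w$.
The account is
\begin{equation}\label{eq:account}
\dd U=-u^*\delta\dd t+\xi(\dd Y-u^*\dd t)\,,\qquad U_0=\kappa(1-1/T+\log T)\,.
\end{equation}
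The construction uses two large numbers $\Lambda$ and $A$, which depend on $T$ and are chosen below in that order.

\begin{enumerate}[(a)]
\item Let $(Q,\omega)$ solve~\eqref{eq:rule} and $\dd Q=-\nu\dd t+\dd Z$ up to
\[
\tau=(T-2)\wedge\inf\{t:\omega_t\notin(1/T,\Lambda)\}\,.
\]
The coefficients are locally Lipschitz, and $|Q|$ is bounded by the total variation $\|Z\|$ of $Z$ on $[0,T]$.
So there is a unique strong solution.
On $[0,\tau]$ put $u^*=-(1+2\omega)hQ/k$. Then
\[
w=-2h\omega Q\,,\qquad\delta=hQ\,,\qquad\xi=-2(1+\omega)\delta\,,\qquad \nu+u^*=-\phi Q/b\,.
\]
\item On $(\tau,T-2]$ put $w=u^*=0$.
\item On $(T-2,T-1]$, until $U$ first equals zero, let $w=\pm A$, with the sign changing every $1/A$ units of time, and let $u^*=(1-1/T)w/k$.
Once $U$ has reached zero, put $w=u^*=0$.
\item On $(T-1,T]$ put $w=2\sqrt{kU_{T-1}}$ and $u^*=w/(2k)$.
\end{enumerate}

\emph{The account.}
Write $\dd B=(\dd Y-u^*\dd t)/s$ and $\vartheta=\delta/(ks)$.
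In phase (a), equation~\eqref{eq:rule} reads
\begin{equation}\label{eq:omega}
\dd\omega=\omega(\vartheta^2\dd t-\vartheta\dd B)\,,\qquad\dd\log\omega=\tfrac12\vartheta^2\dd t-\vartheta\dd B\,,\qquad\dd(1/\omega)=(\vartheta/\omega)\dd B\,.
\end{equation}
As $\kappa\vartheta^2=2\delta^2/k$ and $\kappa\vartheta=2s\delta$, comparison with~\eqref{eq:account} gives
\[
U=\kappa\big(\omega-1/T+\log(T\omega)\big)\ge0\qquad\text{on }[0,\tau]\,.
\]
The account is constant in phase (b) and stays nonnegative in phase (c).
In phase (d) we have $\xi=0$ and $u^*\delta=U_{T-1}$.
Thus $U_T=0$.

\emph{Admissibility and the best response.}
On $[0,T-1]$ the processes $w$, $u^*$ and $\xi$ are bounded by a deterministic multiple of $1+\|Z\|$.
By~\eqref{eq:account}, $U_{T-1}$ is then integrable under every $\Pb^u$.
Hence $w$, $u^*$ and $\xi$ are square integrable on $[0,T]$ under every $\Pb^u$, and $w$ defines a rule $\nu^*$.

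The process $u^*$ is a strategy.
On $[0,T-1]$ this follows from Novikov's condition, applied conditionally on the liquidation events.
On $(T-1,T]$ it equals an $\mathcal F_{T-1}$-measurable constant.

For any strategy $u$, the process $U+\int(wu-ku^2)\dd t$ has drift $-k(u-u^*)^2$ under $\Pb^u$. Therefore
\[
\Pi_0(\nu^*,u)=U_0-k\,\E^u\int_0^T(u-u^*)^2\dd t\,.
\]
So $u^*$ is the unique best response, up to null sets, and it earns $U_0\le\kappa\log T+\kappa$.
By~\eqref{eq:L}, it remains to prove that
\begin{equation}\label{eq:waste}
\E\int_0^T(kn^2+\phi Q^2)\dd t\le c\kappa\log T+C\,,
\end{equation}
where probabilities and expectations now refer to $\Pb^{u^*}$.

\emph{Cost of phase (a).}
Here $kn^2+\phi Q^2=c\delta^2/k=\frac12c\kappa\vartheta^2$.
By~\eqref{eq:omega} the cost is $c\kappa\,\E\log\omega_\tau\le c\kappa\log\E\omega_\tau$.
By~\eqref{eq:rule} we have $\omega\vartheta^2\le(h/\kappa)Q\nu$.
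It\^o's formula for $Q^2$ gives $2\E\int_0^\tau Q\nu\dd t\le vT$. Hence
\[
\E\omega_\tau\le1+\frac{hvT}{2\kappa}\,.
\]
So phase (a) costs at most $c\kappa\log T+C$.
Also $\E U_{T-2}=\E U_\tau\le CT$.

\emph{Cost of phase (b).}
The cost rate is $(\phi+b^2/k)Q^2$.
On $[0,T-2]$ the drift of $Q^2$ is at most $v-2bQ^2/k$.
The process $1/\omega_{t\wedge\tau}$ is a bounded continuous martingale of mean one, and it has zero covariation with $Q^2$.
By Gr\"onwall's inequality, both $\E Q_t^2$ and $\E[Q_t^2/\omega_{t\wedge\tau}]$ are at most $kv/(2b)$ on $[0,T-2]$.
Thus
\[
\E\big[Q_t^2\,;\ \tau<t,\ \omega_\tau=1/T\big]\le\frac{kv}{2bT}\,,
\]
and an exit at $1/T$ costs at most $C$ in total.

An exit at $\Lambda$ has probability at most $CT/\Lambda$, and it costs at most $CT\,\E[\|Z\|^2;\omega_\tau=\Lambda]$.
The variable $\|Z\|^2$ is integrable and its law does not depend on $\Lambda$.
We choose $\Lambda$ so large that this cost is at most one.

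\emph{Cost of phases (c) and (d).}
In phase (c) we have $\delta=w/T$ and $\xi=(1-2/T)w$.
The account is therefore a Brownian motion with negative drift, absorbed at zero and run at speed $A^2$.
Its other coefficients and its bounded starting point do not depend on $A$.
Hence $\E U_{T-1}\to0$ as $A\to\infty$, and we choose $A$ so that $\E U_{T-1}\le1$.

Since $\delta^2=ku^*\delta/(T-1)$ in this phase,
\[
\E\int_{T-2}^{T-1}\delta^2\dd t\le\frac{k\,\E U_{T-2}}{T-1}\le C\,.
\]
The integral of $w$ from $T-2$ is bounded by one in absolute value.
After an integration by parts in~\eqref{eq:Qw}, the input $w$ moves $Q$ by at most $2/k$.
So $\E Q_t^2\le C$ in phase (c).
In phase (d) we have $\E w^2\le4k$, so $\E\delta_t^2$ and $\E Q_t^2$ are again bounded.
As $kn^2=(bQ-\delta)^2/k$, the two phases cost at most $C$.
This proves~\eqref{eq:waste}. \qed

\subsection{Proof of Theorem~\ref{thm:log}~i) and of its last assertion}\label{sec:converse}
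Fix a rule $\nu$ and a best response $u$ of type $0$.
Probabilities and expectations refer to $\Pb^u$, and constants do not depend on $\nu$ or $u$.
The trader's continuation value, taken right-continuous, is
\[
U_t=\E\Big[\int_t^Tu\delta\dd t'\,\Big|\,\mathcal F_t\Big]=U_0-\int_0^tu\delta\dd t'+M_t\,,
\]
where $M$ is a martingale with $M_0=0$.
Apply the Kunita--Watanabe decomposition to the continuous martingale part of $M$.
This gives $M=\int s\xi\dd B+M^\perp$, with $\int_0^T\xi^2\dd t<\infty$ a.s.\ and $[M^\perp,B]=0$.

\begin{lemma}\label{lem:foc}
We have $U\ge0$, and $\xi=2ku-w=ku-\delta$ almost everywhere.
\end{lemma}

\begin{proof}
If $\{U_t<0\}$ had positive probability, the trader would gain by ceasing to trade at time $t$ on this event.
Hence $U\ge0$.

Put $e=(w+\xi)/(2k)-u$, and let $\mathcal E$ be the stochastic exponential of $\int(e/s)\dd B$.
Let $\tau$ be the first time that $\mathcal E$ or $\int(e^2+\xi^2)\dd t$ reaches a given large level, capped at $T$.
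Then $\tilde u=u+e\one_{[0,\tau]}$ is a strategy, because $\mathrm d\Pb^{\tilde u}/\mathrm d\Pb^u=\mathcal E_\tau$ is bounded.
On $[0,\tau]$ the local martingale $\mathcal EM-\int\mathcal Ee\xi\dd t$ is of class (D), so
\[
\E^{\tilde u}M_T=\E[\mathcal E_\tau M_\tau]=\E^{\tilde u}\int_0^\tau e\xi\dd t\,.
\]
Since $\int_0^T(wu-ku^2)\dd t=U_0+M_T$, we get
\[
\Pi_0(\nu,\tilde u)-\Pi_0(\nu,u)=\E^{\tilde u}\int_0^\tau\big((w-2ku+\xi)e-ke^2\big)\dd t=k\,\E^{\tilde u}\int_0^\tau e^2\dd t\,.
\]
As $u$ is a best response and the level is arbitrary, $e=0$.
\end{proof}

For a $C^2$ function $f$ write
\[
\mathcal Lf=-u\delta f'(U)+\tfrac12s^2(ku-\delta)^2f''(U)\,.
\]
If $f$ is concave, then the jumps and the quadratic variation of $M^\perp$ contribute nonpositive terms to It\^o's formula.
So $f(U)-\int\mathcal Lf\dd t$ is a local martingale plus a nonincreasing process.

Let $\alpha\in(0,1]$ be a small constant to be chosen, and assume that $\alpha T\ge2$.
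Until $\alpha$ is chosen, the constants $C$ do not depend on it.
For $U\ge0$ define $\omega=\omega(U)>0$ and $F(U)$ by
\begin{equation}\label{eq:F}
U=\kappa\big(\omega+\log\omega+\log(\alpha T)\big)\,,\qquad F(U)=\kappa(\log\omega-1/\omega)\,.
\end{equation}
We write $\omega_t=\omega(U_t)$.
Differentiation gives $F'=1/\omega$ and $F''=-1/(\kappa\omega(1+\omega))$.
At $U=0$ we have $\omega\exp(\omega)=1/(\alpha T)$ and $\omega\le1$.
Consequently, for all $U\ge0$,
\begin{equation}\label{eq:Fmin}
1/\omega\le3\alpha T\,,\qquad F(U)\ge-6\kappa\alpha T\,.
\end{equation}

Put $y=bn+\phi Q$ and $z=ku+(1+2\omega)\delta$.
Expanding the squares and using $s^2/(2\kappa)=1/(4k)$, we find
\[
kn^2+\phi Q^2=\frac ck\delta^2+\frac c\phi y^2\,,\qquad k\,\mathcal LF=\delta^2-\frac{z^2}{4\omega(1+\omega)}\,.
\]
Therefore
\begin{equation}\label{eq:slack}
\varsigma:=kn^2+\phi Q^2-c\,\mathcal LF=\frac c\phi y^2+\frac{cz^2}{4k\omega(1+\omega)}\ge0\,.
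\end{equation}
As $F$ is concave and Lipschitz and $U$ is of class (D), the process
\[
\Sigma_t=\int_0^t(kn^2+\phi Q^2)\dd t'-cF(U_t)
\]
is a submartingale.
The next lemma shows that $\omega$ cannot stay small for long unless $\Sigma$ grows.

\begin{lemma}\label{lem:time}
Let $\ell\ge1$, and let $\tau_1\le\tau_2\le T$ be stopping times with $\omega\le\ell$ on $[\tau_1,\tau_2)$. Then
\[
\E[\tau_2-\tau_1]\le C(\ell+\log T)\,\Pb^u(\tau_1<\tau_2)+C\ell\,\E[\Sigma_{\tau_2}-\Sigma_{\tau_1}]\,.
\]
\end{lemma}

\begin{proof}
Put $E=(1+\omega)(\delta^2+y^2)+z^2/(1+\omega)$. We have
\[
Q=\frac{b\delta+ky}{b^2+k\phi}\,,\qquad n=\frac{by-\phi\delta}{b^2+k\phi}\,,\qquad ku=z-(1+2\omega)\delta\,.
\]
These identities and $\nu=n-u$ give $Q^2+|Q\nu|\le CE$.

Let $f(q)=q^2/(1+q^2)$, so that $0\le f\le1$ and $|f'(q)|\le2|q|$.
The function $q\mapsto\lambda\E[f(q+\zeta_1^+)+f(q-\zeta_1^-)-2f(q)]$ is bounded, continuous and positive at zero.
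It is therefore at least $C^{-1}-Cq^2$.
Dynkin's formula for $f(Q)$ now gives
\begin{equation}\label{eq:time1}
\E[\tau_2-\tau_1]\le C\,\Pb^u(\tau_1<\tau_2)+C\,\E\int_{\tau_1}^{\tau_2}E\dd t\,.
\end{equation}

To bound the last term, note that
\[
-2ku\delta=2(1+2\omega)\delta^2-2\delta z\ge(1+\omega)\delta^2-\frac{z^2}{1+\omega}\,.
\]
Thus $E\le-2ku\delta+(1+\omega)y^2+2z^2/(1+\omega)$.
By~\eqref{eq:slack}, there is a constant $C_1\ge4/c$ such that
\begin{equation}\label{eq:time2}
E\le2k\,(-u\delta+C_1\ell\varsigma)\qquad\text{whenever }\omega\le\ell\,.
\end{equation}

Take a smooth function $g$ with $g=0$ on $[0,\frac12]$, $g=1$ on $[1,\infty)$ and $0\le g'\le4$.
Define $\Phi$ by $\Phi(0)=0$ and $\Phi'=g(\ell F')$.
Then $\Phi'=0$ where $\omega\ge2\ell$, so $0\le\Phi\le C(\ell+\log T)$ by~\eqref{eq:F}.
Also $\Phi'=1$ where $\omega\le\ell$, so $\mathcal L\Phi=-u\delta$ there.
The function $C_1\ell cF-\Phi$ has second derivative $\ell F''\cdot(C_1c-g'(\ell F'))\le0$, so it is concave.

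It follows that on $[\tau_1,\tau_2]$ the process
\[
C_1\ell\Sigma+\Phi(U)-\int(-u\delta+C_1\ell\varsigma)\dd t
\]
is a local martingale plus a nondecreasing process.
We localise and use~\eqref{eq:time2}.
Monotone convergence and the class (D) property of $\Sigma$ then give
\[
\frac1{2k}\,\E\int_{\tau_1}^{\tau_2}E\dd t\le C(\ell+\log T)\,\Pb^u(\tau_1<\tau_2)+C_1\ell\,\E[\Sigma_{\tau_2}-\Sigma_{\tau_1}]\,.
\]
Together with~\eqref{eq:time1}, this proves the lemma.
\end{proof}

We now stop $\omega$ at a boundary that decreases in time.
Let $K=\lfloor\log_2(\alpha T)\rfloor\ge1$, and let $\ell_j=2^{K-j}$ for $0\le j\le K$.
Put $t_0=0$, $t_{j+1}=t_j+2^{-j/2}T/8$ for $j<K$, and $t_{K+1}=T$.
Then $t_K\le T/2$.
Let $\ell(t)=\ell_j$ on $[t_j,t_{j+1})$, and define
\[
\tau=T\wedge\inf\{t<T:\omega_t\ge\ell(t)\}\,,\qquad q_j=\Pb^u(\tau\ge t_{j+1})\,,\qquad\Delta=\E[\Sigma_\tau-\Sigma_0]\ge0\,,
\]
with $q_{-1}=1$.
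Apply Lemma~\ref{lem:time} to $\tau\wedge t_j$ and $\tau\wedge t_{j+1}$.
As $\Sigma$ is a submartingale, we obtain
\begin{equation}\label{eq:windows}
(t_{j+1}-t_j)\,q_j\le C(\ell_j+\log T)\,q_{j-1}+C\ell_j\Delta\qquad(0\le j\le K)\,.
\end{equation}
For $j<K$, the bounds $\ell_j\le2^{-j}\alpha T$ and $q_{j-1}\le1$ give
\[
q_j\le C\alpha2^{-j/2}(1+\Delta)+C2^{j/2}\,\frac{\log T}T\,.
\]
Consequently
\[
\sum_{j=0}^{K-1}q_j\le C+C\alpha\Delta\,,\qquad q_{K-1}\le C(1+\Delta)\frac{\log T}{\sqrt T}\,.
\]
Inserting the second bound into~\eqref{eq:windows} with $j=K$ gives $Tq_K\le C(1+\Delta)$.

If $\tau\in[t_j,t_{j+1})$, then $\omega_\tau\ge\ell_j\ge1$ by right-continuity, so $F(U_\tau)\ge\kappa((K-j)\log2-1)$.
If $\tau=T$, we use~\eqref{eq:Fmin}.
In all cases
\[
\frac{F(U_\tau)}\kappa\ge K\log2-1-\log2\sum_{j=0}^{K-1}\one_{\{\tau\ge t_{j+1}\}}-6\alpha T\,\one_{\{\tau=T\}}\,.
\]
Taking expectations, we find $\E F(U_\tau)\ge\kappa\log(\alpha T)-C-C\alpha\Delta$.

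By~\eqref{eq:F}, we have $U_0-cF(U_0)=\kappa\log(\alpha T)+\kappa\Theta(\omega_0)$, where
\[
\Theta(\omega)=\omega+(1-c)\log\omega+c/\omega\,.
\]
Finally, by~\eqref{eq:L} and the definition of $\Delta$,
\begin{align*}
L_T(\nu,u)&\ge U_0+\E\int_0^\tau(kn^2+\phi Q^2)\dd t=U_0-cF(U_0)+c\,\E F(U_\tau)+\Delta\\
&\ge(1+c)\kappa\log(\alpha T)+\kappa\Theta(\omega_0)-C+(1-C\alpha)\Delta\,.
\end{align*}
Choose $\alpha$ so that $C\alpha\le1$.
The function $\Theta$ is continuous and tends to $+\infty$ at $0$ and at $\infty$, so it is bounded below.
This proves i) for $T\ge2/\alpha$.
For smaller $T$ it follows from $L_T(\nu,u)\ge0$ after enlarging $C$.

If $L_T(\nu,u)\le(1+c)\kappa\log T+O(1)$, the same inequality shows that $\Theta(\omega_0)$ is bounded.
Then $\omega_0$ stays in a compact subset of $(0,\infty)$, and~\eqref{eq:F} gives $\Pi_0(\nu,u)=U_0=\kappa\log T+O(1)$. \qed

\begin{thebibliography}{99}
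\raggedright

\bibitem{admati} A.~R. Admati and P.~Pfleiderer. Sunshine trading and financial market equilibrium. {\em Review of Financial Studies}, 4:443--481, 1991.

\bibitem{almgren} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. {\em Journal of Risk}, 3:5--39, 2001.

\bibitem{baron} D.~P. Baron and R.~B. Myerson. Regulating a monopolist with unknown costs. {\em Econometrica}, 50:911--930, 1982.

\bibitem{barone} D.~Barone and F.~Lillo. Trading in the sunshine or in the shade: market impact and adverse selection on Hyperliquid. arXiv:2606.15715, 2026.

\bibitem{brunnermeier} M.~K. Brunnermeier and L.~H. Pedersen. Predatory trading. {\em Journal of Finance}, 60:1825--1863, 2005.

\bibitem{cao} J.~Cao and D.~\v Si\v ska. Ergodic optimal liquidations in DeFi. arXiv:2411.19637, 2024.

\bibitem{carlin} B.~I. Carlin, M.~S. Lobo, and S.~Viswanathan. Episodic liquidity crises: cooperative and predatory trading. {\em Journal of Finance}, 62:2235--2274, 2007.

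\bibitem{chassang} S.~Chassang. Calibrated incentive contracts. {\em Econometrica}, 81:1935--1971, 2013.

\bibitem{cont} R.~Cont, A.~Micheli, and E.~Neuman. Fast and slow optimal trading with exogenous information. arXiv:2210.01901, 2022.

\bibitem{hernandez} C.~Hern\'andez, N.~Hern\'andez-Santib\'a\~nez, E.~Hubert, and D.~Possama\"i. Closed-loop equilibria for Stackelberg games: a story about stochastic targets. arXiv:2406.19607, 2024.

\bibitem{myerson} R.~B. Myerson. Optimal auction design. {\em Mathematics of Operations Research}, 6:58--73, 1981.

\bibitem{nutz} M.~Nutz, K.~Webster, and L.~Zhao. Unwinding stochastic order flow: when to warehouse trades. arXiv:2310.14144, 2023.

\bibitem{radner} R.~Radner. Monitoring cooperative agreements in a repeated principal-agent relationship. {\em Econometrica}, 49:1127--1148, 1981.

\bibitem{sannikov} Y.~Sannikov. A continuous-time version of the principal-agent problem. {\em Review of Economic Studies}, 75:957--984, 2008.

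\bibitem{schoneborn} T.~Sch\"oneborn and A.~Schied. Liquidation in the face of adversity: stealth vs.\ sunshine trading. Working paper, 2009.

\bibitem{sugaya} T.~Sugaya and A.~Wolitzky. Non-recursive dynamic incentives: a rate of convergence approach. Manuscript, March 2025.

\end{thebibliography}

\end{document}
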